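# Local convergence of nonsmooth Levenberg–Marquardt methods without regularity assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Levenberg–Marquardt method for over-determined systems of nonsmooth, possibly discontinuous equations. For subanalytic data with bounded generalized derivative, we show that no regularity of the root is needed for local convergence. Started near an arbitrary root, the method converges to a root at a polynomial rate. We assume no rank condition, isolatedness, or error bound, and we use no line search or merit function. A simple rule for the regularization parameter gives this guarantee and retains quadratic convergence at regular roots. In contrast, choosing this parameter as a power of the residual can repel the iterates from an isolated root. The proof rests on a Lyapunov function whose gradient satisfies a logarithmic Euler identity. The results are applied to mixed complementarity systems and to a stationarity system of bilevel optimization in which the penalty parameter is a variable.

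**MSC:** 49M15, 65H10, 32B20, 90C33

## 1 Introduction

Since the works of Kummer [16] and Qi and Sun [21], the local analysis of Newton-type methods for a nonsmooth equation
$$\mathcal F(z)=0,\qquad \mathcal F\colon\mathbb R^p\to\mathbb R^q,\tag{1.1}$$
has had two ingredients. A generalized derivative has to approximate $\mathcal F$ at the root, and it has to be uniformly injective nearby. The same is true for the Levenberg–Marquardt (LM) method, see [9]. Motivated by discontinuous reformulations of stationarity systems [13], Jolaoso, Mehlitz, and Zemkoho [14] extended this analysis to Newton-differentiable mappings. The first ingredient is usually available, since locally Lipschitz tame mappings are semismooth [3]. The second one is restrictive and forces the root to be isolated.

Much work has gone into weakening it. For smooth mappings, a local error bound yields quadratic convergence [11, 24], and Hölder error bounds are treated in [2]. For nonsmooth mappings, error bounds have been combined with approximation properties along the solution set [4, 10, 12]. For smooth analytic data, one can drop regularity altogether, because descent methods converge by the Łojasiewicz inequality [1].

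This last argument does not reach nonsmooth LM methods, which are not descent methods. Take $\mathcal F(x,y)=|y|+x^4$ at a point $(x,0)$ with small $x\ne0$, and use the derivative $(4x^3,\pm1)$. The residual then increases along the LM direction for every regularization parameter and every step size.

Irregular roots arise naturally in bilevel optimization. The stationarity system considered in [14] contains a penalty parameter which is hard to choose. If it is treated as a variable, no solution is isolated. Convergence was nevertheless observed in [14], and conditions for local fast convergence were left as an open problem.

The main contribution of this paper, Theorem 4.3, removes regularity from the local convergence theory. It applies to every subanalytic residual with a bounded piecewise derivative, subject only to a mild consistency condition which all continuous mappings satisfy. Near an arbitrary root, the full-step LM method converges to a root, with an a posteriori error estimate and a polynomial rate. To our knowledge, this is the first such result for a Newton-type method applied to general nonsmooth equations. The same algorithm is quadratically convergent under the assumptions used for this purpose in [14], and at certain nonisolated roots, see Theorem 4.4. The usual choice $\nu_k=\gamma\|\mathcal F(z^k)\|^\mu$ of the regularization parameter admits no such theorem for any $\mu\in(0,1]$, see Example 4.5. For the bilevel system with variable penalty parameter, Theorem 5.2 gives local convergence near every solution and conditions for a quadratic rate.

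Let us explain the idea. Newton-differentiability at a root $\bar z$ means that $J(z)(z-\bar z)=\mathcal F(z)+o(\|z-\bar z\|)$ for the generalized derivative $J$. This says nothing about $\mathcal F(z)$ once the residual is much smaller than $\|z-\bar z\|$. We replace $z-\bar z$ by the gradient of a function $V$ such that
$$J(z)\nabla V(z)=\log\frac1{\|\mathcal F(z)\|}\,\mathcal F(z)+O(\|\mathcal F(z)\|).$$
The error is now measured by the residual itself. Moreover, the curvature of $V$ over a distance $r$ is at most $\log(1/r)+O(1)$. Since the two logarithms match, $V$ plays the role which the squared distance to a root plays for linear systems.

The construction uses ideas from the Lipschitz stratifications of Mostowski [19] and Parusiński [20]. These are the extension of vector fields from lower to higher strata and the control of logarithmic derivatives by a preparation theorem. Stratifications were recently used to analyze subgradient methods in [5, 17]. In particular, [17] proves convergence of bounded sequences for step sizes of order $1/k$. Those results concern locally Lipschitz scalar functions and small step sizes. The use of $s\log|s|$ as an almost additive map is familiar from [15].

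The paper is organized as follows. Section 2 collects preliminaries, and Section 3 constructs $V$. The LM method is analyzed in Section 4 and applied in Section 5. Section 6 contains some concluding remarks.

## 2 Notation and preliminaries

### 2.1 Notation

We use the Euclidean and the spectral norm, and $\mathbb B_r(a)$ is the closed ball of radius $r$ around $a$. The letter $C$ denotes a positive constant which may change from line to line. For a scalar or vector $s$, we set
$$\omega(s):=s\log(1/\|s\|),\qquad\omega(0):=0.$$
Since $|s_l|\log(\|s\|/|s_l|)\le\|s\|$, each $s\in\mathbb R^n$ satisfies
$$\|(\omega(s_1),\dots,\omega(s_n))-\omega(s)\|\le\sqrt n\,\|s\|.\tag{2.1}$$

We need two classical results on a nonempty closed set $Z\subset\mathbb R^p$, see [22, Chapter VI, Theorems 2 and 4]. Their constants depend only on $p$.

* *Regularized distance.* There is a smooth function $\Delta$ on $\mathbb R^p\setminus Z$ which is comparable to $\operatorname{dist}(\cdot,Z)$ and satisfies $\|\nabla\Delta\|\le C$ and $\|\nabla^2\Delta\|\le C/\Delta$.
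* *Whitney's extension theorem.* Let $G\colon Z\to\mathbb R^p$ be bounded by $M$ and $M$-Lipschitz, and let $|G(z)^\top(z'-z)|\le M\|z'-z\|^2$ for $z,z'\in Z$. Then there is a function $R\colon\mathbb R^p\to\mathbb R$ with $CM$-Lipschitz gradient such that $R=0$ and $\nabla R=G$ on $Z$.

### 2.2 Subanalytic sets and functions

Throughout, *subanalytic* means globally subanalytic. This class contains all semialgebraic functions and all restrictions of analytic functions to compact balls in their domain. It is closed under first-order definitions. We use the following standard facts, see [23].

* Given finitely many subanalytic sets and functions, there is a compatible finite partition into subanalytic analytic manifolds on which the functions are analytic and of constant sign ($-$, $0$, or $+$).
* Subanalytic set-valued mappings have subanalytic selections.
* Each nonempty subanalytic set satisfies $\dim(\operatorname{cl}X\setminus X)<\dim X$.
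* As $t\downarrow0$, a subanalytic function of $t$ vanishes identically or is asymptotic to $ct^r$ with $c\neq0$ and $r\in\mathbb Q$.

A *thin cylinder* in $\mathbb R^k\times\mathbb R$ is the graph of an analytic subanalytic function over a subanalytic base. A *fat cylinder* is the region strictly above, below, or between such graphs. The following preparation theorem is due to [18, 20]. We quote it from [6, Theorem 2.4].

**Lemma 2.1.** *Let finitely many subanalytic functions on, and subanalytic subsets of, a subanalytic set $X\subset\mathbb R^k\times\mathbb R$ be given. Then $X$ has a finite partition into cylinders, compatible with the subsets, with the following property. Each fat cylinder has a center $\theta$, whose graph it does not meet, such that each given function $h$ can be written on the cylinder as*
$$h=m_0\,U(m_1,\dots,m_n),\qquad m_l(y,t)=b_l(y)\,|t-\theta(y)|^{r_l}.\tag{2.2}$$
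*Here $\theta$ and $b_l$ are analytic and subanalytic on the base, $r_l\in\mathbb Q$, the mapping $(m_1,\dots,m_n)$ is bounded, and $U$ is analytic and nonzero on a neighborhood of the closure of its image.*

### 2.3 Newton-derivatives and piecewise derivatives

Recall that $\mathcal F$ is Newton-differentiable on a set $M$ with Newton-derivative $J\colon\mathbb R^p\to\mathbb R^{q\times p}$ if $\mathcal F(z+d)-\mathcal F(z)-J(z+d)d=o(\|d\|)$ for each $z\in M$.

**Definition 2.2.** Let $\mathcal F$ be subanalytic on $X$. We call $J$ a *piecewise derivative* of $\mathcal F$ on $X$ if $X$ has a finite partition into subanalytic analytic manifolds $M$ such that each $\mathcal F|_M$ is analytic and $J(z)u=(\mathcal F|_M)'(z)u$ for all $z\in M$ and $u\in T_zM$.

Suppose that $\mathcal F$ is selected from finitely many analytic mappings by a subanalytic case distinction. On compact balls, the Jacobian of the selected mapping is then a piecewise derivative, whether or not $\mathcal F$ is continuous. A second source is the following observation, cf. [7].

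**Lemma 2.3.** *If $\mathcal F$ is Newton-differentiable on $X$ with Newton-derivative $J$, and both are subanalytic on $X$, then $J$ is a piecewise derivative of $\mathcal F$ on $X$.*

*Proof.* Partition $X$ into manifolds on which $\mathcal F$ and $J$ are analytic. Along a smooth curve $c$ in one of them, $\mathcal F(c(t))-\mathcal F(c(0))=J(c(t))(c(t)-c(0))+o(t)$. Divide by $t$ and let $t\downarrow0$. ∎

## 3 A logarithmic Lyapunov function

### 3.1 Admissible directions

**Definition 3.1.** A *test system* on a subanalytic set $X$ consists of a finite partition of $X$ into subanalytic analytic manifolds, called *pieces*, and finitely many subanalytic *test functions* $h\colon X\to\mathbb R$ which are analytic and of constant sign on each piece. Let $\tau\in\{0,1\}$ and $K\ge1$. A vector $u$ is *$(\tau,K)$-admissible* at $z\in X$ if it is tangent to the piece through $z$ and
$$|h'(z)u-\tau\,\omega(h(z))|\le K|h(z)|\quad\text{for all test functions }h.$$
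The derivative is taken along the piece.

The sum of a $(\tau,K)$-admissible and a $(0,K')$-admissible vector is $(\tau,K+K')$-admissible. We *refine* a system by subdividing pieces and adding test functions. Admissibility for a refinement implies admissibility for the original system.

**Lemma 3.2.** *For each test system on $X\subset\mathbb R^k\times\mathbb R^l$, there are a test system on $\mathbb R^k$ and a constant $C$ with the following property. If $(y,t)\in X$ and $u$ is $(\tau,K)$-admissible at $y$, then $(u,v)$ is $(\tau,CK)$-admissible at $(y,t)$ for some $v\in\mathbb R^l$.*

*Proof.* By iteration, it suffices to treat $l=1$. Apply Lemma 2.1 to the pieces and test functions. Choose a system on $\mathbb R^k$ for which all bases are unions of pieces. As test functions, take all coefficients $b_l$ in (2.2) and the functions of $y$ which the original test functions induce on thin cylinders, each extended by zero.

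On a thin cylinder, lift $u$ to the tangent vector of the graph. On a fat cylinder, set $v:=\theta'(y)u+\tau\omega(t-\theta(y))$. In both cases, $(u,v)$ is the velocity of a curve in the cylinder, so it is tangent to the piece. In the thin case, this finishes the proof.

In the fat case, the derivative of $\log|t-\theta|$ along $(u,v)$ equals $\tau\log(1/|t-\theta|)$. By the product rule,
$$|m_l'(y,t)(u,v)-\tau\omega(m_l)|\le K|m_l|,\qquad l=0,\dots,n.$$
Since $m_1,\dots,m_n$ are bounded, their derivatives along $(u,v)$ are $O(K)$. Hence so is the derivative of $U(m_1,\dots,m_n)$. Finally, $|U|$ is bounded above and away from zero, so $\omega(h)=U\omega(m_0)+O(|h|)$. The product rule applied to (2.2) gives the claim. ∎

**Lemma 3.3.** *Let finitely many subanalytic functions $h$ on an open set $\mathcal O\subset\mathbb R^k$, $k\geq 1$, be given. After removing from $\mathcal O$ a closed subanalytic set of dimension less than $k$, they are analytic and satisfy*
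$$\|\nabla h(y)\|\operatorname{dist}(y,\mathbb R^k\setminus\mathcal O)\le C|h(y)|.$$

*Proof.* Apply Lemma 2.1, and remove the boundaries of all cylinders and the closures of the graphs of all centers. By (2.2), we have $|\partial_th|\,|t-\theta|\le C|h|$, and $|t-\theta|$ is at least the distance to the removed set. Repeat this for each variable. ∎

### 3.2 A filtration of the space

A *sheet* of dimension $k$ is, after a permutation of coordinates, the graph of an analytic subanalytic mapping with bounded derivative over an open subset of $\mathbb R^k$. For $k=0$, it is a point.

Up to a set of smaller dimension, every subanalytic set of dimension $k$ is a finite disjoint union of such sheets. To see this, split its smooth part according to which Plücker coordinate of the tangent space is largest in modulus. Then take a cell decomposition with the corresponding $k$ variables first. The $k$-dimensional cells are graphs whose partial derivatives are bounded by $1$.

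**Lemma 3.4.** *For each test system on $\mathbb R^p$, there are a refinement and closed subanalytic sets $\{0\}=Z_0\subset Z_1\subset\dots\subset Z_N=\mathbb R^p$ such that each $S_j:=Z_j\setminus Z_{j-1}$ is a sheet. With $\delta_j:=\operatorname{dist}(\cdot,Z_j)$, the following holds for $z\in S_j$, $j\ge1$.*

**(a)** *The piece through $z$ is open in $S_j$. The entries of the orthogonal projector $P(z)$ onto $T_zS_j$ are test functions.*

**(b)** *Each $u\in T_zS_j$ with $\|u\|\le\delta_{j-1}(z)$ is $(0,C)$-admissible.*

**(c)** *There is a point $z^-\in Z_{j-1}$ nearest to $z$ such that, for each $(\tau,K)$-admissible $u^-$ at $z^-$, some $(\tau,CK)$-admissible $u$ at $z$ satisfies*
$$\|u-u^--\tau\omega(z-z^-)\|\le CK\|z-z^-\|.$$

*Proof.* We prove the statement for every closed subanalytic set $X\ni0$ in place of $\mathbb R^p$. We use induction, first on $k=\dim X$ and then on the least number of disjoint $k$-dimensional sheets which fill $X$ up to a set of smaller dimension. The case $X=\{0\}$ is trivial.

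Otherwise, choose one of these sheets $S\neq\{0\}$. Remove from it a closed set of smaller dimension so that $0\notin S$, $S$ is open in $X$, and the pieces and the signs of the entries of $P$ partition $S$ into relatively open sets. Equip $S$ with this partition, the given test functions, and the entries of $P$. For $k\geq 1$, we also arrange the estimate of Lemma 3.3 for these functions in graph coordinates $y\in\mathcal O$. The set $Z:=X\setminus S$ is closed.

Let $z\in S$ lie over $y$. The segment from $y$ to a nearest boundary point of $\mathcal O$ lifts to a curve of comparable length in $S$ whose endpoint belongs to $Z$. Hence
$$\operatorname{dist}(z,Z)\le C\operatorname{dist}(y,\mathbb R^k\setminus\mathcal O).\tag{3.1}$$
Together with Lemma 3.3, this gives (b) on $S$. For $k=0$, (b) is trivial.

Choose a subanalytic selection $z\mapsto z^-$ of nearest points in $Z$. Equip $\{(z^-,z)\mid z\in S\}$ with a test system whose test functions are those of $S$, evaluated at $z$, and the components of $z-z^-$. Lemma 3.2 provides a test system on the first factor. By (2.1), property (c) holds for that system and for all its refinements.

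Now equip $Z$ with a common refinement of that system and the original one, and apply the induction hypothesis to $Z$. Append $X$ to the resulting filtration, and extend test functions by zero where necessary. ∎

We put $S_0:=\{0\}$, $Z_{-1}:=\emptyset$, $\delta_{-1}:\equiv1$, $P(0):=0$, and $Q:=I-P$. Moreover, let $\rho_j:=\delta_j^2/2$.

**Lemma 3.5.** *There are constants $c,c_0\in(0,1)$ such that the following holds for each $j$, where $\mathcal U_j:=\{\delta_j<c_0\delta_{j-1}\}$.*

**(a)** *Points $z,z'\in S_j$ with $\|z-z'\|\le c\,\delta_{j-1}(z)$ are joined by a smooth curve in $S_j$ of length at most $C\|z-z'\|$. For all $z,z'\in S_j$,*
$$\|P(z)-P(z')\|\le C\frac{\|z-z'\|}{\delta_{j-1}(z)},\qquad\|Q(z)(z'-z)\|\le C\frac{\|z-z'\|^2}{\delta_{j-1}(z)}.\tag{3.2}$$

**(b)** *Each $z\in\mathcal U_j$ has a unique nearest point $\pi_j(z)$ in $Z_j$, which lies in $S_j$. On $\mathcal U_j$, the function $\rho_j$ is smooth, $\nabla\rho_j(z)=z-\pi_j(z)$, and $\nabla^2\rho_j=I-P\circ\pi_j+O(\delta_j/\delta_{j-1})$.*

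**(c)** *If $z\in\mathcal U_j$ and $\|b-z\|\le\delta_j(z)$, then $\|P(\pi_j(z))Q(b)\|\le C\delta_j(z)/\delta_{j-1}(z)$.*

**(d)** *If $z\in S_j\cap\mathbb B_3(0)$, $\delta_{j-1}(z)\ge t$ with $t\in(0,1]$, and $h$ is a test function with $h(z)\ne0$, then $|\log|h(z)||\le C(1+\log(1/t))$.*

*Proof.* The case $j=0$ is immediate, so let $j\ge1$.

(a) For small $c$, estimate (3.1) allows us to lift a segment in graph coordinates, and $\delta_{j-1}\ge\delta_{j-1}(z)/2$ along the resulting curve. Lemma 3.4(a),(b) give $\|P'e\|\le C\|e\|/\delta_{j-1}$ for tangent vectors $e$. Integration yields (3.2). For $\|z-z'\|>c\,\delta_{j-1}(z)$, the estimates (3.2) are trivial.

(b) For small $c_0$, nearest points $b,b'$ of $z$ lie in $S_j$, and (3.2) gives
$$\|b-b'\|^2=2(z-b)^\top(b'-b)\le Cc_0\|b-b'\|^2.$$
Thus $b=b'$, and $\pi_j$ is continuous. On the tangent space, the derivative of $b\mapsto P(b)(z-b)$ at $\pi_j(z)$ is $-I+O(\delta_j/\delta_{j-1})$. The implicit function theorem shows that $\pi_j$ is smooth with $\pi_j'=P\circ\pi_j+O(\delta_j/\delta_{j-1})$.

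(c) Follow the chain $b,b^-,(b^-)^-,\dots$ until it first enters $Z_j$, at a point $b'$. There are at most $N$ steps, and each has length at most the current value of $\delta_j$. So the total length is at most $C\delta_j(z)$. For small $c_0$, we get $b'\in S_j$ and $\delta_{j-1}(b')\ge\delta_{j-1}(z)/2$.

For a unit vector $e\in T_{b'}S_j$, the vector $\delta_{j-1}(b')e$ is $(0,C)$-admissible. Lifting it back along the chain by Lemma 3.4(c) gives a tangent vector at $b$ which differs from it by $O(\delta_j(z))$. Hence $\|Q(b)P(b')\|\le C\delta_j(z)/\delta_{j-1}(z)$. By (3.2), we may replace $b'$ by $\pi_j(z)$. Transposition gives the claim.

(d) For fixed $t$, the points in question form a compact set on which $h$ is continuous and nonzero. The supremum of $|h|+1/|h|$ over this set is a finite, nonincreasing, subanalytic function of $t$. It is therefore at most $Ct^{-C}$. ∎

### 3.3 Construction of the Lyapunov function

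We now state the main tool. Its last assertion is what will give a rate at nonisolated roots.

**Theorem 3.6.** *Let $\mathcal F\colon\mathbb R^p\to\mathbb R^q$ be subanalytic with piecewise derivative $J$. For each $a\in\mathbb B_2(0)$, there are $K_a\ge1$ and a continuously differentiable function $V_a$ on $\mathcal B_a:=\mathbb B_{\exp(-K_a)}(a)$ such that, for distinct $z,z'\in\mathcal B_a$,*

**(a)** $V_a(a)=0$, $\ V_a(z)\ge\frac14\|z-a\|^2$, *and* $\|\nabla V_a(z)\|\le1$,

**(b)** $\|\nabla V_a(z)-\nabla V_a(z')\|\le\|z-z'\|\bigl(\log(1/\|z-z'\|)+K_a\bigr)$,

**(c)** $\|J(z)\nabla V_a(z)-\omega(\mathcal F(z))\|\le K_a\|\mathcal F(z)\|$.

*Furthermore, the constants can be chosen with the following property.*

**(d)** *For each $\theta\in(0,1)$, there are $\alpha_0,\eta_0\in(0,1)$ such that, for all $z\in\mathbb B_1(0)$ and $\eta\in(0,\eta_0]$, some $r\in[\eta,\eta^{\alpha_0}]$ and $a\in\mathbb B_r(z)$ satisfy $K_a\le\theta\log(1/r)$.*

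*Proof.* Apply Lemma 3.4 to a system which refines the partition of Definition 2.2 and has the components of $\mathcal F$ as test functions. Fix $a\in S_i\cap\mathbb B_2(0)$, and set
$$D:=\min(1,\delta_{i-1}(a)),\qquad K:=1+\log(1/D).$$
All constants below are independent of $a$. Let $B_k:=\mathbb B_{r_k}(a)$ with $r_k:=c_14^{-k}D$. We choose $c_1\le1/16$ so small that $B_{-1}\subset\mathcal U_i$. Note that $\delta_{i-1}\ge D/2$ on $B_{-1}$.

*Step 1: logarithmic terms.* Put $\ell_i:=\log(1/\delta_i)$ and $W_i:=\rho_i\ell_i$. For $j>i$, put
$$\ell_j:=\log(\delta_{j-1}/\delta_j),\qquad W_j:=\rho_j\,\chi\bigl(\log(\Delta_j/\delta_j)\bigr).$$
Here $\Delta_j$ is a regularized distance to $Z_{j-1}$, scaled so that $\Delta_j\le c_0\delta_{j-1}/2$. The function $\chi\ge0$ is smooth, with $\chi(t)=0$ for $t\le0$ and $\chi(t)=t$ for $t\ge1$. On $Z_j$, we set $W_j:=0$. In particular, $W_N=0$.

On $\mathcal U_j\setminus Z_j$, the first and second derivatives of $\log\delta_j$ and $\log\Delta_j$ are $O(1/\delta_j)$ and $O(1/\delta_j^2)$. Hence, for $j\ge i$, we have there
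$$\nabla W_j=\ell_j\nabla\rho_j+O(\delta_j),\qquad\nabla^2W_j=\ell_j\nabla^2\rho_j+O(1).\tag{3.3}$$
For $j>i$, the function $W_j$ vanishes near each point outside $\mathcal U_j\cup Z_j$, and $\ell_j=O(1)$ at such points. Consequently, each $W_j$ is continuously differentiable on $B_{-1}$, and $\nabla W_j=0$ on $Z_j$. Since $t\log(1/t)$ is bounded on $(0,1]$, we also have on $B_{-1}$
$$\ell_j\,\delta_j/\delta_{j-1}\le CK\quad(j\ge i),\qquad\|\nabla W_j\|\le C\delta_{j-1}\quad(j>i).\tag{3.4}$$

Let $i\le k<N$, $z\in B_{-1}\setminus Z_k$, and $\|b-z\|\le\delta_k(z)$. For $i\le j\le k$, Lemma 3.5(b),(c) together with (3.3) and (3.4) gives $\nabla^2W_j(z)Q(b)=\ell_j(z)Q(b)+O(K)$. The sum of the $\ell_j$ telescopes, so
$$\nabla^2(W_i+\dots+W_k)(z)\,Q(b)=\log(1/\delta_k(z))\,Q(b)+O(K).\tag{3.5}$$

*Step 2: the induction.* Starting from $V_{i-1}(z):=\frac12\|z-a\|^2$, we construct
$$V_k=V_{k-1}+W_k+R_k,\qquad k=i,\dots,N.$$
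Each $R_k$ will have a $CK$-Lipschitz gradient and satisfy $R_k=0$ on $Z_k$ and $\nabla R_k=0$ on $Z_{k-1}$. The induction claim is that $\nabla V_k$ is $(1,CK)$-admissible at all points of $Z_k\cap B_k$. For $k=0$, take $R_0=0$.

Let $k\geq1$, $z\in S_k\cap\mathbb B_{2r_k}(a)$, and $s:=\delta_{k-1}(z)$. We first find a $(1,CK)$-admissible vector $u$ at $z$ with
$$\|\nabla V_{k-1}(z)-u\|\le CKs.\tag{3.6}$$
If $k=i$, then $u=0$ works by Lemma 3.5(d).

If $k>i$, then $s\le\|z-a\|$, so $z^-\in B_{k-1}$. The vector $e:=z-z^-$ satisfies $Q(z^-)e=e$, and $\delta_{k-1}(z^-+te)=ts$ for $t\in[0,1]$. Integrating (3.5) along this segment, with $b=z^-$, gives
$$\nabla V_{k-1}(z)=\nabla V_{k-1}(z^-)+\omega(z-z^-)+O(Ks).$$
By induction, $\nabla V_{k-1}(z^-)$ is $(1,CK)$-admissible. Lemma 3.4(c) now yields (3.6).

Split $\nabla V_{k-1}(z)$ into $v(z):=P(z)\nabla V_{k-1}(z)$ and $n(z):=Q(z)\nabla V_{k-1}(z)$. By (3.6) and Lemma 3.4(b), the vector $v(z)$ is $(1,CK)$-admissible. Moreover,
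$$\|n(z)\|\le CK\min(s,r_k).\tag{3.7}$$
The bound by $r_k$ follows from $s\le2r_k$ if $k>i$, and from $\|n(z)\|\le\|z-a\|$ if $k=i$.

*Step 3: removal of the normal part.* Along a smooth curve in $S_k\cap\mathbb B_{2r_k}(a)$ with unit tangent $e$, the mapping $n$ is locally Lipschitz. Almost everywhere, its derivative is
$$Q\,\partial_e\nabla V_{k-1}-(P'e)n-(P'e)v.$$
The first term is $O(K)$. This is clear for $k=i$, and for $k>i$ it follows from the transpose of (3.5) with $b=z$, since $Qe=0$. The second term is $O(K)$ by (3.2) and (3.7). For the third, symmetry of the second fundamental form gives $(P'e)v=(P'v)e$. The entries of $P$ are bounded test functions and $v$ is $(1,CK)$-admissible, so this term is $O(K)$ as well.

Let $\psi$ be a $(2/r_k)$-Lipschitz cutoff with values in $[0,1]$ which equals $1$ on $B_k$ and vanishes outside $\mathbb B_{3r_k/2}(a)$. Define $G:=-\psi n$ on $S_k$ and $G:=0$ on $Z_{k-1}$. By (3.7), we have $\|G\|\le CK\min(\delta_{k-1},1)$, and $G$ is $CK$-Lipschitz along curves in $S_k$.

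We check Whitney's conditions with $M=CK$ for $z\in S_k$ and $z'\in Z_k$. If $\|z-z'\|\le c\,\delta_{k-1}(z)$, then $z'\in S_k$. Both conditions then follow from Lemma 3.5(a), because $G(z)$ is normal to $S_k$. Otherwise, $\delta_{k-1}(z)+\delta_{k-1}(z')\le C\|z-z'\|$, and they follow from the bound on $\|G\|$. The remaining cases follow by symmetry or from $G=0$ on $Z_{k-1}$.

Let $R_k$ be the resulting extension. Then $\nabla V_k=v$ on $S_k\cap B_k$, and $\nabla V_k=\nabla V_{k-1}$ on $Z_{k-1}\cap B_k$. This completes the induction.

We set $V_a:=V_N$ and $K_a:=C_1K$ for a large constant $C_1\geq1$. Then $\mathcal B_a\subset B_N$. Admissibility, Definition 2.2, and (2.1) give (c).

*Step 4: proof of (b).* Let $r:=\|z-z'\|$, $\sigma_{i-1}:=1$, and $\sigma_j:=\max(\delta_j(z),r)$ for $j\ge i$. We claim that
$$\|\nabla W_j(z)-\nabla W_j(z')\|\le r\bigl(\log(\sigma_{j-1}/\sigma_j)+CK\bigr).\tag{3.8}$$
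This is trivial for $j=N$. For $j<N$, fix a large constant $C_2$ and distinguish three cases.

* If $\delta_j(z)\ge2r$, then $\delta_j$ and $\delta_{j-1}$ vary by a bounded factor on $[z,z']$. By (3.3) and (3.4), we have $\|\nabla^2W_j\|\le\ell_j(z)+CK$ on this segment.
* If $j>i$ and $\delta_{j-1}(z)\le C_2r$, both gradients are $O(r)$ by (3.4).
* Otherwise, the segment lies in $\mathcal U_j$, and $\delta_j\le3r$ on it. There, (3.3) gives $\nabla W_j=\log(\sigma_{j-1}/r)\nabla\rho_j+O(r)$, while $\|\nabla^2\rho_j\|\le1+Cr/\delta_{j-1}(z)$. Now (3.8) follows from $\sigma_j\le2r$ and $\log(\sigma_{j-1}/r)\,r/\delta_{j-1}(z)\le CK$.

Since $\sigma_N=r$, the logarithms in (3.8) add up to $\log(1/r)$. All other terms of $V_a$ have $CK$-Lipschitz gradients, so (b) holds.

*Step 5: proof of (a).* We have $V_a(a)=0$ and $\nabla V_a(a)=0$, so (b) gives $\|\nabla V_a\|\le1$ on $\mathcal B_a$. For $k>i$, the function $R_k$ vanishes to first order on $Z_i$, whence $|R_k|\le CK\delta_i^2$. Since $\|\nabla R_i(\pi_i(z))\|\le2\|z-a\|$, we also have
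$$|R_i(z)|\le2\|z-a\|\delta_i(z)+CK\delta_i(z)^2\le\tfrac14\|z-a\|^2+CK\delta_i(z)^2.$$
All $W_j$ are nonnegative, so
$$V_a(z)\ge\tfrac14\|z-a\|^2+\delta_i(z)^2\bigl(\tfrac12\log(1/\delta_i(z))-CK\bigr).$$
On $\mathcal B_a$, we have $\delta_i\le\exp(-C_1K)$. The last term is thus nonnegative for large $C_1$.

*Step 6: proof of (d).* Set $t:=\theta/(2C_1)$ and $s_j:=\eta^{t^{N-j}}$. Let $i$ be the smallest index with $\delta_i(z)\le s_i$, which exists since $\delta_N=0$. Take $r:=s_i$, and let $a\in Z_i$ be nearest to $z$.

If $i=0$, then $K_a=C_1$. Otherwise, $\delta_{i-1}(a)\ge r^t-r\ge r^t/2$ for small $\eta$, so $a\in S_i$. In both cases,
$$K_a\le C_1\bigl(2+t\log(1/r)\bigr)\le\theta\log(1/r)$$
for small $\eta$. Thus (d) holds with $\alpha_0:=t^N$. ∎

## 4 A local nonsmooth Levenberg–Marquardt method

Throughout this section, $\bar z$ is a root of $\mathcal F$. We assume the following on some closed ball $B=\mathbb B_\varrho(\bar z)$.

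**(A1)** The mapping $\mathcal F$ is subanalytic on $B$, and $J$ is a bounded piecewise derivative of $\mathcal F$ on $B$.

**(A2)** Whenever $z^k\to z$ in $B$, we have $\mathcal F(z^k)\to0$ if and only if $\mathcal F(z)=0$.

Condition (A2) holds for every continuous mapping. It also holds if $\mathcal F$ is calm at its roots and $\|\mathcal F\|$ dominates a continuous nonnegative function with the same roots.

The regularization parameter below takes one of the two values $\gamma_1$ and $\gamma_2\|\mathcal F(z^k)\|$, as it does in the globalized methods of [14]. The rule for switching between them is different.

**Algorithm 4.1.** Choose $z^0\in\mathbb R^p$, $\gamma_1,\gamma_2>0$, $\kappa\in(0,1)$, and $\vartheta_0\ge0$. For $k=0,1,\dots$, proceed as follows.

1. If $\mathcal F(z^k)=0$, stop.
2. If $\|\mathcal F(z^k)\|\le\vartheta_k$, set $\nu_k:=\gamma_2\|\mathcal F(z^k)\|$ and $\vartheta_{k+1}:=\kappa\|\mathcal F(z^k)\|$ (*fast step*). Otherwise, set $\nu_k:=\gamma_1$ and $\vartheta_{k+1}:=\vartheta_k$ (*damped step*).
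3. Solve $\bigl(J(z^k)^\top J(z^k)+\nu_kI\bigr)d^k=-J(z^k)^\top\mathcal F(z^k)$, and set $z^{k+1}:=z^k+d^k$.

Each iteration needs one linear solve, and no step is rejected. The choice $\vartheta_0=0$ gives the LM method with constant regularization. Since $d^k$ minimizes $\|\mathcal F(z^k)+J(z^k)d\|^2+\nu_k\|d\|^2$, we have
$$\|d^k\|\le\|\mathcal F(z^k)\|/\sqrt{\nu_k}.\tag{4.1}$$

For the analysis, we may assume $\bar z=0$ and $\varrho\le1$. We apply Theorem 3.6 to the extensions of $\mathcal F|_B$ and $J|_B$ by zero. Let $\Lambda:=\gamma_1+\sup_B\|J\|^2$.

**Lemma 4.2.** *There is $\theta_0\in(0,1)$ with the following property. Let $d$ be the damped step at $z\in B$, where $\mathcal F(z)\ne0$. If $z,z+d\in\mathcal B_a$ and $K_a\le\theta_0\log(1/\|\mathcal F(z)\|)$, then*
$$V_a(z+d)\le V_a(z)-\|\mathcal F(z)\|^2/\Lambda.$$

*Proof.* We omit the argument $z$ and put $L:=\log(1/\|\mathcal F\|)\ge1/\theta_0$. With $y:=(JJ^\top+\gamma_1I)^{-1}\mathcal F$, we have $d=-J^\top y$. The number $\sigma:=y^\top\mathcal F=\|d\|^2+\gamma_1\|y\|^2$ satisfies
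$$\|\mathcal F\|^2/\Lambda\le\sigma\le\|\mathcal F\|^2/\gamma_1,\qquad\|y\|\,\|\mathcal F\|\le\sqrt{\Lambda/\gamma_1}\;\sigma.$$
In particular, $\sigma\le1$ for small $\theta_0$. Theorem 3.6(c) gives
$$\nabla V_a^\top d=-y^\top J\nabla V_a\le-\sigma L+CK_a\sigma.$$
Next, we integrate Theorem 3.6(b). The function $s\mapsto s^2(\log(1/s)+K_a+\frac12)$ increases on $(0,1]$, and $\|d\|\le\sqrt\sigma$. Therefore,
$$V_a(z+d)-V_a(z)-\nabla V_a^\top d\le\tfrac12\|d\|^2\bigl(\log(1/\|d\|)+K_a+\tfrac12\bigr)\le\tfrac12\sigma(L+CK_a).$$
Adding the two estimates yields $V_a(z+d)-V_a(z)\le-\sigma L(\frac12-C\theta_0)$. For small $\theta_0$, this is at most $-\sigma$. ∎

We can now prove the main result.

**Theorem 4.3.** *Let (A1) and (A2) hold, and fix arbitrary $\gamma_1,\gamma_2>0$ and $\kappa\in(0,1)$. Then there are $\varepsilon,\alpha>0$ such that, for all $z^0\in\mathbb B_\varepsilon(\bar z)$ and $\vartheta_0\ge0$, Algorithm 4.1 terminates at, or converges to, a root $z^*$ of $\mathcal F$. Moreover, $\sum_k\|\mathcal F(z^k)\|^2\le1$, and all iterates satisfy*
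$$\|z^k-z^*\|\le4\min_{j\le k}\|\mathcal F(z^j)\|^\alpha\le4\,(k+1)^{-\alpha/2}.\tag{4.2}$$

*Proof.* Consider the supremum of $\min(1,\|\mathcal F(z')\|)$ over all $z,z'\in B$ with $\|\mathcal F(z)\|+\|z-z'\|\le t$. It is subanalytic in $t$. By (A2) and compactness, it tends to zero as $t\downarrow0$. Hence there is $\beta\in(0,1]$ such that
$$\|\mathcal F(z')\|\le\bigl(\|\mathcal F(z)\|+\|z-z'\|\bigr)^\beta\tag{4.3}$$
whenever $z,z'\in B$ and the bracket is small. Take $\alpha_0$ from Theorem 3.6(d) for $\theta:=\theta_0\beta/7$, and put $\alpha:=\alpha_0/5$.

We claim that there is $\eta_1>0$ with the following property. If $z^j\in\mathbb B_{\varrho/2}(0)$ and $\eta:=\|\mathcal F(z^j)\|\in(0,\eta_1]$, then
$$\|z^k-z^j\|\le2\eta^\alpha\quad\text{for all }k\ge j,\qquad\sum_{k\ge j}\|\mathcal F(z^k)\|^2\le1.\tag{4.4}$$

To prove this, choose $r$ and $a$ for $z^j$ and $\eta$ by Theorem 3.6(d). All estimates below hold for sufficiently small $\eta_1$. The ball $B':=\mathbb B_{r^{1/5}}(a)$ is contained in $B$, and (4.3) gives $\|\mathcal F\|\le r^{\beta/6}$ on $B'$. In particular, $K_a\le\theta_0\log(1/\|\mathcal F\|)$ there.

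From index $j$ on, the residual norms at successive fast steps are at most $\eta,\kappa\eta,\kappa^2\eta,\dots$, because either step $j$ is fast or $\vartheta_j<\eta$. By (4.1), these steps have total length at most $C\sqrt\eta\le C\sqrt r$. A damped step from a point of $B'$ has length at most $Cr^{\beta/6}$. The radius of $\mathcal B_a$ is at least $r^{\beta/7}$, so each of these steps which starts in $B'$ ends in $\mathcal B_a$.

Suppose that $z^j,\dots,z^k\in B'$. We use Lemma 4.2 for damped steps and $\|\nabla V_a\|\le1$ for fast steps. Since $V_a(z^j)\le r$, we obtain
$$\tfrac14\|z^{k+1}-a\|^2+\frac1\Lambda\sum_{\substack{j\le l\le k\\ l\text{ damped}}}\|\mathcal F(z^l)\|^2\le r+C\sqrt r.$$
Thus $\|z^{k+1}-a\|\le Cr^{1/4}\le r^{1/5}$. By induction, all later iterates stay in $B'$. The fast steps contribute at most $\eta^2/(1-\kappa^2)$ to the sum of squared residuals. As $r\le\eta^{\alpha_0}$, this proves (4.4).

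Now let $\varepsilon$ be small. By (4.4) with $j=0$ and by (A2), all iterates lie in $\mathbb B_{\varrho/2}(0)$ and have residual norm at most $\eta_1$. So (4.4) applies to every $j$. If the algorithm does not terminate, then $\mathcal F(z^k)\to0$, and (4.4) shows that $\{z^k\}$ is a Cauchy sequence. Its limit $z^*$ is a root by (A2).

For $j\le k$, both $z^k$ and $z^*$ are within $2\|\mathcal F(z^j)\|^\alpha$ of $z^j$. This gives the first inequality in (4.2). The second follows from $\min_{j\le k}\|\mathcal F(z^j)\|^2\le1/(k+1)$. ∎

The radius $\varepsilon$ does not depend on $\vartheta_0$. Hence any run which has $\bar z$ as an accumulation point converges to $\bar z$. In general, the rate cannot be better than polynomial. For $\mathcal F(z)=z^3$, all steps have length $O(|z^k|^2)$, so the error decays no faster than a multiple of $1/k$.

Next, we show that fast convergence is retained. For $E=\{0\}$, the hypotheses below are Newton-differentiability of order $1$ at $z^*$ and uniform injectivity, as in [14, Theorem 3.2]. The argument is of the standard kind, cf. [11, 24].

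**Theorem 4.4.** *In Theorem 4.3, let $\vartheta_0>0$ and let the sequence be infinite. Assume that $\mathbb R^p=E\oplus E'$ for subspaces $E,E'$ such that, for all $z$ and all $b\in z^*+E$ near $z^*$,*
$$\|\mathcal F(z)-J(z)(z-b)\|\le C\|z-b\|^2,\qquad\|e\|\le C\|J(z)e\|\quad\text{for all }e\in E'.\tag{4.5}$$
*Then eventually all steps are fast, and $z^k\to z^*$ quadratically.*

*Proof.* Write a point near $z^*$ as $z=b+e$ with $b\in z^*+E$ and $e\in E'\setminus\{0\}$. By (4.5), the norm $\|\mathcal F(z)\|$ is comparable to $\|e\|$. Using (4.5) at $b$ and at $b+\|e\|t$, we find $\|J(z)t\|\le C\|e\|$ for unit vectors $t\in E$.

Let $d$ be a fast step at $z$, with parameter $\nu$. Comparing the LM objective at $d$ and at $-e$ gives $\|d\|\le C\|e\|$. Let $e^+$ be the $E'$-component of $e+d$. Then $\mathcal F+Jd=Je^++O(\|e\|^2)$. Since $J^\top(\mathcal F+Jd)=-\nu d=O(\|e\|^2)$, we get $J^\top Je^+=O(\|e\|^2)$. Multiplying by $e^+$ and using (4.5) yields $\|e^+\|\le C\|e\|^2$.

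Consequently, a fast step close to $z^*$ reduces the residual by at least the factor $\kappa$, so the next step is fast too. Fast steps occur infinitely often, since $\mathcal F(z^k)\to0$ and the positive threshold changes only at fast steps. Hence eventually all steps are fast. Denoting by $e^k$ the $E'$-component of $z^k-z^*$, we conclude that
$$\|z^{k+1}-z^*\|\le\sum_{l>k}\|d^l\|\le C\|e^k\|^2\le C\|z^k-z^*\|^2.\qquad∎$$

The following example shows that the damped steps cannot be omitted.

**Example 4.5.** Consider the LM method with $\nu_k=\gamma\|\mathcal F(z^k)\|^\mu$, where $\gamma>0$ and $\mu\in(0,1]$. Choose an even integer $n$ with $n\mu>3$, and let
$$\mathcal F(x,y):=\bigl(w,\ xw-x^{n+2}\bigr),\qquad w:=|y|+x^n.$$
This mapping is semialgebraic and locally Lipschitz, and its only root is the origin. Let $J$ be obtained by the chain rule, using a sign $s\in\{-1,1\}$ with $sy=|y|$. Then (A1) and (A2) hold.

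Let $0<x\le\bar x$ and $|y|\le2x^n$, with $\bar x$ small. Put $f:=x^n$, $f':=nx^{n-1}$, and $m:=w-(n+2)xf$. Then $f\le\|\mathcal F\|\le4f$ and $f/2\le m\le3f$. Write the step as $(d_x,-sb)$. The linearized residual is
$$r_1=w+f'd_x-b,\qquad r_2=xr_1+md_x-x^2f,$$
and the normal equations read
$$r_1+xr_2=\nu b,\qquad d_x=-f'b-mr_2/\nu.$$
We have $\|(r_1,r_2)\|\le4f$, and $d_x=O(x^{n/2})=O(x^2)$ by (4.1). These equations give in turn $b=O(f)$, $r_2=O(xf)$, $r_1=O(xf)$, and $b=w+O(xf)$. The new second coordinate is therefore $-sf+O(xf)$.

Eliminating $r_1$ and $r_2$, we obtain, with some $c>0$,
$$\Bigl(1+x^2+\frac{m^2}\nu\Bigr)d_x=\frac{mx^2f}\nu-\bigl((1+x^2)f'+mx\bigr)b\ge f^2\bigl(c\,x^{2-n\mu}-Cx^{-1}\bigr)>0.$$
Thus $x$ increases, and the inequality $|y|\le2x^n$ is preserved. The increments are bounded below on compact subintervals of $(0,\bar x]$. Hence every run started at $(x,0)$ with $x>0$, however small, reaches the region $x>\bar x$.

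## 5 Applications in complementarity and bilevel optimization

### 5.1 Mixed nonlinear complementarity systems

For analytic mappings $\mathcal H$ and $\mathcal G$, consider the system
$$\mathcal H(w,\xi)=0,\qquad\mathcal G(w,\xi)\le0,\quad\xi\ge0,\quad\mathcal G(w,\xi)^\top\xi=0.\tag{5.1}$$
The residuals $\mathcal F_{\max}$ and $\mathcal F_{\rm FB}$ consist of $\mathcal H$ and the components $\varphi(\mathcal G_l,-\xi_l)$, where $\varphi(a,b)=\max(a,b)$ and $\varphi(a,b)=a+b+\sqrt{a^2+b^2}$, respectively.

Both residuals are continuous. On compact balls, they are subanalytic, and the chain rule provides bounded subanalytic Newton-derivatives, see the formulas in [14, Lemmas 4.2 and 4.8]. We use these as $J$. Lemma 2.3 and Theorem 4.3 give the following result.

**Corollary 5.1.** *Let Algorithm 4.1 be applied to $\mathcal F_{\max}$ or $\mathcal F_{\rm FB}$, starting sufficiently close to an arbitrary solution of (5.1). Then it terminates at, or converges to, a solution of (5.1), and (4.2) holds.*

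### 5.2 Optimistic bilevel optimization

Consider the minimization of $F(x,y)$ subject to $G(x,y)\le0$ and $y\in\operatorname{argmin}_y\{f(x,y)\mid g(x,y)\le0\}$, with analytic data. The stationarity system studied in [14] is
$$\begin{gathered}\nabla F+G'^\top\mu+g'^\top(\nu-\lambda\hat\nu)=0,\qquad\nabla_yf+g_y'^\top\hat\nu=0,\qquad\lambda\ge0,\\0\le\mu\perp G\le0,\qquad0\le\nu\perp g\le0,\qquad0\le\hat\nu\perp g\le0.\end{gathered}\tag{5.2}$$
We treat $\lambda$ as a variable. Then (5.2) has the form (5.1) with $\xi=(\mu,\nu,\hat\nu,\lambda)$ and $\mathcal G=(G,g,g,0)$. No solution is isolated, since $(\nu,\lambda)$ can be replaced by $(\nu+t\hat\nu,\lambda+t)$ for any $t\ge0$.

**Theorem 5.2.** *For either residual, Algorithm 4.1 started sufficiently close to any solution of (5.2) terminates at, or converges to, a solution $z^*$, and (4.2) holds. If $\vartheta_0>0$, the convergence is quadratic under the following conditions at $z^*$.*

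**(a)** *We have $\lambda>0$, and $\nu_l>0$ whenever $\hat\nu_l>0$. For $\mathcal F_{\rm FB}$, we require $\nu_l>0$ for all active constraints $g_l$.*

**(b)** *The gradients $\nabla_yg_l$ of the active lower-level constraints are linearly independent. So are the gradients $\nabla G_l,\nabla g_l$ of all active constraints.*

**(c)** *The Hessian of $F+\mu^\top G+(\nu-\lambda\hat\nu)^\top g$ in $(x,y)$ is positive definite on the subspace orthogonal to the gradients of all constraints with a positive multiplier.*

*Proof.* The first assertion is Corollary 5.1. For the second, we verify (4.5). Let $E$ be spanned by the vector with $\nu$-component $\hat\nu$, $\lambda$-component $1$, and all other components zero. Let $E'$ be the subspace on which the $\lambda$-component vanishes.

Under (a)–(c), the Newton-derivative of the residual with frozen $\lambda$ is uniformly injective near the solution, by [14, Theorems 5.3 and 5.4, Lemmas 4.4 and 4.9]. A small change of $\lambda$ changes this matrix by a uniformly small amount. This gives the second condition in (4.5).

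By (a), all points $b\in z^*+E$ near $z^*$ solve (5.2). Moreover, each pair $c_l:=(\mathcal G_l,-\xi_l)$ which vanishes at $z^*$ vanishes at $b$. The bounded Newton-derivative $D_N\varphi$ of either function $\varphi$ satisfies $\varphi(c)=D_N\varphi(c)c$. For such a pair, the corresponding component of $\mathcal F(z)-J(z)(z-b)$ is therefore
$$D_N\varphi(c_l(z))\bigl(c_l(z)-c_l'(z)(z-b)\bigr)=O(\|z-b\|^2).$$
All other components of the residual are analytic near $z^*$, and $J$ contains their ordinary derivatives. Thus the first condition in (4.5) holds, and Theorem 4.4 applies. ∎

## 6 Concluding remarks

We have shown that, for subanalytic equations, regularity of a root matters for the speed of the nonsmooth LM method but is not needed for its local convergence. This holds for discontinuous residuals and without a merit function, provided small regularization parameters are used only after the residual has dropped below a decreasing threshold.

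Several questions remain. Our proof does not provide useful values of the radius $\varepsilon$ and the exponent $\alpha$, and explicit bounds for polynomial data would be of interest. We have not decided the question from [14] whether an error bound alone gives fast convergence of the globalized methods proposed there. Finally, over-determined systems may have no root, and the behavior of full LM steps near least-squares solutions is not covered here.
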